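# Range Invariance and Causality in Linear Systems

Claude

*Autonomous unpublished manuscript*

Cartwright's first-difference test for a linear causal structure requires that all exogenous factors but one be held fixed, including factors nobody has identified. Her assumption that these factors are free of cross restraints suggests a test that mentions only measured quantities: each residual should keep the same range whatever values the others take. I determine how far this test can be trusted in linear systems whose ranges are arbitrary sets of reals. Without hidden factors I give the exact condition on the ranges under which it is equivalent to correctness. For regression structures with uncorrelated exogenous factors and closed ranges, the condition is that at most one range be the whole line. With hidden factors I give an exact condition on the residual ranges, provided that each special cause can always be moved up or down by a fixed step. The proviso cannot be dropped. One hidden common cause, with almost any coefficients and suitable ranges, makes any given structure pass, and the ranges can be as sparse as we like.

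## 1. Introduction.

*1.1. The Problem.* Cartwright (2003, Theorem 2c) proves that a complete linear causal structure is correct if it predicts all first differences rightly. Her systems are "epistemically convenient": each quantity has a special exogenous cause, and there are no *cross restraints*, so that the exogenous factors can take their values in any combination. She also points out a drawback of the result. A first difference compares two situations that differ in one exogenous factor and agree in all the rest. To know that we have such a pair we need information about every exogenous factor in the system, whether or not our hypothesis mentions it.

Can the drawback be removed on the strength of her assumption about cross restraints? If a structure is correct and omits no common cause, its residuals inherit the freedom of the exogenous factors. The range of each residual is then invariant as the others vary. This is a fact about the measured quantities alone. The question is when it is also a sign of correctness.

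The corresponding question for *statistical* independence has a classical answer. By the theorem of Darmois (1953) and Skitovich (1954), two independent linear forms in independent variables can share only Gaussian terms. This underlies the identification of linear mixtures (Comon 1994) and of linear causal structures (Shimizu et al. 2006), as well as tests that allow for hidden causes (Tashiro et al. 2014). Recent work weakens independence to conditions on higher cumulants or conditional means (Mesters and Zwiernik 2024; Ribot, Seigal, and Zwiernik 2025; Mesters et al. 2026). But freedom from cross restraints implies none of these conditions, and Cartwright expressly distinguishes it from independence (2003, note 7).

The closest earlier results replace independence by factorization of the support (Cruces 2010; Wang and Jordan 2021; Ahuja et al. 2023). The idea of testing for factorization is theirs, but they assume bounded supports. Plumbley (2002) treats nonnegative sources, assuming independence. I know of no earlier account for arbitrary ranges.

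Section 2 gives exact criteria for systems without hidden factors. Periodic sets play the part of the Gaussian there, somewhat as Haar measures on subgroups do in probabilistic characterization theorems on groups (Feldman 2008). Section 3 admits hidden factors, under a mild condition on the exogenous ranges. Section 4 constructs examples that mark the limits of these results. It determines exactly which ranges a shared factor can have without being noticed, and exactly which false structures can pass with no periodic residual range.

*1.2. Systems and Structures.* Let $x=(x_1,\dots,x_n)$, $n\ge2$, be the measured quantities. Once the unmeasured quantities have been substituted away, the laws of a *system* take the form

$$x=Ax+(u_1,\dots,u_n)^{\top}+C\,(u_{n+1},\dots,u_N)^{\top}.$$

For $i\le n$ the exogenous factor $u_i$ is the *special cause* of $x_i$. The other exogenous factors are *hidden*. I assume throughout:

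> H1: *Solvability.* $A$ has zero diagonal and $I-A$ is invertible.
>
> H2: *No cross restraints.* Each $u_i$ has a nonempty range $U_i\subseteq\mathbb R$, with at least two members if $i\le n$. The possible *situations* are all the points $u$ of $U_1\times\dots\times U_N$.

Cartwright's systems are *recursive*: $A$ is strictly triangular in some ordering of the quantities. The positive results below do not need this. The counterexamples can be taken recursive, apart from one case noted in Theorem 2a. Where I say so, I also assume:

> H3: *No correlations.* There is a probability measure on the situations under which the $u_i$ are uncorrelated and have finite positive variances.

A *structure* is a hypothesis $x=Bx+\Psi$, with $B$ strictly lower triangular in some ordering of the measured quantities. That ordering need not be the true one. The *residuals* of the structure are

$$\Psi=(I-B)x=Mu,\qquad M=[\,M_0\mid M_0C\,],\qquad M_0=(I-B)(I-A)^{-1}.$$

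The factor $u_i$ *enters* $\Psi_j$ if $M_{ji}\neq0$. Under H3, we have a *regression structure* if each residual is uncorrelated with the quantities that precede its own in the ordering. Equivalently, the residuals are uncorrelated with one another.

I call the structure *correct* if $B=A$, that is, if $M_0=I$. The true first differences are given by $(I-A)^{-1}$ and the predicted ones by $(I-B)^{-1}$. So correctness in this sense is just the premise of Cartwright's Theorem 2c, and it carries her conclusion with it.

> *Lemma 1.* If every row of $M_0$ has at most one nonzero entry, or every column has, then the structure is correct.

*Proof.* Since $M_0$ is invertible, in either case it has exactly one nonzero entry $\mu_j$ in row $j$, in column $\pi(j)$, where $\pi$ is a permutation. Row $j$ of $I-B$ is then $\mu_j$ times row $\pi(j)$ of $I-A$. Hence $(I-B)_{j,\pi(j)}=\mu_j\ne0$. So for every $j$, either $\pi(j)=j$ or $\pi(j)$ precedes $j$ in the ordering of the structure. Only the identity permutation has this property, and then each $\mu_j=1$. Q.E.D.

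## 2. Periods, Invariance, and Systems with Nothing Hidden.

*2.1. Definitions.* Let $S$ be the set of residual vectors $Mu$ that occur in possible situations, and let $R_j$ be the set of values of $\Psi_j$. The structure is *range invariant* if, for every $j$, the $j$th coordinate of any point of $S$ can be replaced by any member of $R_j$ without leaving $S$. Replacing one coordinate at a time shows that this amounts to

$$S=R_1\times\dots\times R_n .$$

A nonempty set $R\subseteq\mathbb R$ *absorbs* $t$ if $R+t\subseteq R$. It is *absorbing* if it absorbs some $t\ne0$. A *period* of $R$ is a number $t$ with $R+t=R$, that is, one such that $R$ absorbs both $t$ and $-t$. The periods form a group $\operatorname{Per}(R)$, which is contained in the set of differences $R-R$. The set is *periodic* if this group is not $\{0\}$. Thus $\mathbb Z$ is periodic, a half-line is absorbing but not periodic, and a bounded set is neither.

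*2.2. The Theorems for Unconfounded Systems.* We can describe all range-invariant structures at once. The device of studying a product through the operation of exchanging coordinates is familiar from Chang, Jónsson, and Tarski (1964).

> *Lemma 2.* Suppose $N=n$, and put $K=M^{-1}$. The structure is range invariant iff, for all $j$ and $l$,
>
> (a) $K_{lj}M_{ji}\,(U_i-U_i)\subseteq\operatorname{Per}(U_l)$ for every $i\ne l$; and
>
> (b) $a+K_{lj}M_{jl}\,(a'-a)\in U_l$ for all $a,a'\in U_l$.

*Proof.* Take two situations $u,u'$, and replace the $j$th coordinate of $Mu$ by that of $Mu'$. The result is $Mw$, where

$$w_l=u_l+K_{lj}M_{jl}(u'_l-u_l)+\sum_{i\ne l}K_{lj}M_{ji}(u'_i-u_i).$$

Since $M$ is injective, range invariance says that always $w_l\in U_l$. This follows from (a) and (b). Conversely, letting $u$ and $u'$ differ only in coordinate $l$ gives (b). Letting them differ only in a coordinate $i\ne l$ shows that $U_l$ absorbs $K_{lj}M_{ji}(u_i'-u_i)$. Exchanging $u_i$ and $u_i'$ shows that it absorbs the negative of this number too, which gives (a). Q.E.D.

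> *Theorem 1a.* Fix ranges $U_1,\dots,U_n$. The following are equivalent.
>
> (i) In every system with these ranges and no hidden factors, a structure is range invariant iff it is correct.
>
> (ii) There are no $i\neq l$ and $c\ne0$ such that $c\,(U_i-U_i)\subseteq\operatorname{Per}(U_l)$.
>
> In particular, (i) holds whenever no range is periodic.

*Proof of Theorem 1a.*

(ii) → (i). A correct structure has $M=I$, and so is range invariant by H2. Suppose conversely that the structure is range invariant. By Lemma 2(a) and (ii), $K_{lj}M_{ji}=0$ whenever $i\ne l$. For each $j$ choose $l$ with $K_{lj}\neq0$. Then row $j$ of $M$ vanishes outside column $l$, and Lemma 1 applies.

(i) → (ii). Suppose there are such $i,l,c$. Take $A=0$. Consider the structure that asserts $x_l=-cx_i+\Psi_l$ and no other causal connection. Then $\Psi_l=u_l+cu_i$, and every other $\Psi_j$ is $u_j$. The set $U_l+cu_i$ is the same for all $u_i\in U_i$. So this incorrect structure is range invariant. Q.E.D.

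Quantities that range over all the integers fail condition (ii). But Cartwright's structures consist of regression equations, and we have not yet used this. When the exogenous factors are uncorrelated, as they are in her own example, it removes all the closed exceptions but one.

> *Theorem 1b.* Fix closed ranges $U_1,\dots,U_n$. The following are equivalent.
>
> (i) In every system with these ranges and no hidden factors that satisfies H3, a regression structure is range invariant iff it is correct.
>
> (ii) At most one $U_i$ is the whole real line.

*Proof of Theorem 1b.*

(ii) → (i). Correctness gives invariance as before. Suppose a regression structure is range invariant. Let $D$ and $D'$ be the covariance matrices of $u$ and $\Psi$. Both are diagonal with positive diagonal entries, and $D'=MDM^{\top}$. Therefore $K=DM^{\top}D'^{-1}$, that is, $K_{ij}=D_iM_{ji}/D'_j$. For fixed $j$, the numbers

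$$\lambda_i=K_{ij}M_{ji}=D_iM_{ji}^2/D_j'$$

are nonnegative and sum to 1.

Suppose row $j$ of $M$ has nonzero entries in two columns $i$ and $l$. Put $c=K_{lj}M_{ji}$ and $c'=K_{ij}M_{jl}$. Then

$$0<cc'=\lambda_i\lambda_l\le \tfrac14 .$$

By Lemma 2(a),

$$c\,(U_i-U_i)\subseteq \operatorname{Per}(U_l),\qquad c'(U_l-U_l)\subseteq\operatorname{Per}(U_i).$$

So both groups of periods are nontrivial. Since periods are differences, multiplication by $c$ carries $\operatorname{Per}(U_i)$ into $\operatorname{Per}(U_l)$, and multiplication by $c'$ carries the second group into the first. Each group is thus closed under multiplication by $cc'$. Each therefore has arbitrarily small nonzero members, and is dense.

A nonempty closed set with a dense group of periods is $\mathbb R$. So $U_i=U_l=\mathbb R$, contrary to (ii). Hence no row has two nonzero entries, and Lemma 1 applies.

(i) → (ii). Suppose $U_1=U_2=\mathbb R$. Let $x_2=x_1+u_2$, and let $x_i=u_i$ for $i\ne2$. Take the $u_i$ independent, with finite positive variances. Consider the structure that regresses $x_1$ on $x_2$ and asserts no other connection. Its residuals $\Psi_1,\Psi_2$ are an invertible linear image of $(u_1,u_2)$, and so fill the plane. It is a range-invariant regression structure, and it reverses cause and effect. Q.E.D.

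This should be compared with the condition "at most one Gaussian" in Comon (1994). If independence is weakened to zero correlation together with a product support, the condition becomes "at most one factor with full support."

## 3. Switches, Absorption, and Hidden Factors.

*3.1. Further Definitions.* A nonempty set $H\subseteq\mathbb R$ *has a switch* if there is a $d>0$ such that, for every $h\in H$, at least one of $h+d$ and $h-d$ is in $H$. Equivalently, $H=H'+\{0,d\}$ for some set $H'$. (Take $H'=H\cap(H-d)$.) I say that a factor has a switch if its range does.

Two-point sets have switches. So do nondegenerate intervals and arithmetic progressions, bounded or not, and so does the sum of any such set with an arbitrary nonempty set. We shall not need to know the size of the switch, or to observe it.

Everything in this section rests on one observation. If the residuals can be set independently, we can put each of them at a value from which a certain move is forbidden. A factor that enters them all must then have a value from which none of the corresponding moves is possible.

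> *Lemma 3.* Suppose the structure is range invariant. Let $J$ be a set of indices of residuals, and suppose $U_i\subseteq\bigcup_{j\in J}(U_i-d_j)$. Then for some $j\in J$ the set $R_j$ absorbs $M_{ji}d_j$.

*Proof.* Otherwise choose, for each $j\in J$, a value $r_j\in R_j$ with $r_j+M_{ji}d_j\notin R_j$. By range invariance there is a situation $u$ in which $\Psi_j=r_j$ for all $j\in J$. For some $j\in J$ we have $u_i+d_j\in U_i$. Change $u_i$ to this value and leave the other factors alone. In the resulting situation $\Psi_j=r_j+M_{ji}d_j$, which is impossible. Q.E.D.

> *Lemma 4.* Suppose the structure is range invariant, and that $u_i$ has a switch and enters two residuals $\Psi_j,\Psi_l$ whose ranges are not periodic. Then there is a $\delta\ne0$ such that $R_j$ absorbs $M_{ji}\delta$ and $R_l$ absorbs $M_{li}\delta$.

*Proof.* We have $U_i\subseteq(U_i-d)\cup(U_i+d)$. Apply Lemma 3 with $(d_j,d_l)=(d,-d)$, and again with $(-d,d)$. This gives:

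- either $R_j$ absorbs $M_{ji}d$ or $R_l$ absorbs $-M_{li}d$;
- either $R_j$ absorbs $-M_{ji}d$ or $R_l$ absorbs $M_{li}d$.

The same set cannot serve in both lines, since it would then be periodic. The remaining two possibilities give $\delta=d$ and $\delta=-d$. Q.E.D.

*3.2. The Theorems for Systems with Hidden Factors.*

> *Theorem 2a.* Suppose every special cause has a switch and the structure is range invariant. Then the structure is correct, provided that
>
> (∗) no residual range is periodic, and at most one is absorbing.
>
> Conversely, let $B$ be any structure, and let $R_1,\dots,R_n$ be any sets with switches that violate (∗). There is a system, all of whose special causes have switches, in which $B$ is range invariant, has these residual ranges, and is incorrect. The system can be taken recursive, except possibly when the only absorbing range belongs to the first quantity in the ordering of $B$.

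*Proof of Theorem 2a.* By (∗) and Lemma 4, no special cause enters two residuals. So every column of $M_0$ has at most one nonzero entry, and Lemma 1 gives correctness.

For the converse, number the quantities in the ordering of $B$. Choose indices $p\ne q$, nonzero numbers $\alpha,\beta$, and a set $R'$ as follows.

*Case 1: two ranges are absorbing.* Take $p<q$ such that $R_p$ absorbs $\alpha$ and $R_q$ absorbs $\beta$. Put $R'=R_p$.

*Case 2: only $R_q$ is absorbing.* Since (∗) fails, $R_q$ has a period $\beta$. Take any $p\ne q$, with $p<q$ if $q>1$. Write $R_p=R'+\{0,\alpha\}$.

Let $u_p$ range over $\{0,\alpha\}$, let $u_j$ range over $R_j$ for $j\ne p$, and let a hidden factor $h$ range over $R'$. Define $x$ by setting $(I-B)x=\Psi$, where

$$\Psi_p=u_p+h,\qquad \Psi_q=u_q+(\beta/\alpha)u_p,\qquad \Psi_j=u_j\quad(j\ne p,q).$$

The pair $(\Psi_p,\Psi_q)$ ranges over

$$(R'\times R_q)\ \cup\ \big((R'+\alpha)\times(R_q+\beta)\big),$$

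which in both cases is $R_p\times R_q$. So $S=R_1\times\dots\times R_n$.

It remains to put these equations in the form of a system. Write $\Psi=E(u_1,\dots,u_n)^\top+he_p$, where $E$ is the identity matrix with one further entry $\beta/\alpha$ in position $(q,p)$. Then

$$E^{-1}(I-B)\,x=(u_1,\dots,u_n)^\top+hE^{-1}e_p .$$

If $p<q$, the matrix on the left is lower triangular with unit diagonal, and we have a recursive system. If $p>q$, the matrix is still invertible, so its rows can be permuted and rescaled to give it a unit diagonal. Relabeling and rescaling the $u_j$ to match, we have a system satisfying H1 and H2. In either event a special cause enters two residuals. So $M_0\ne I$, and the structure is incorrect. Q.E.D.

The first half of the theorem meets Cartwright's difficulty directly. Condition (∗) and range invariance concern measured quantities only. Nothing is assumed about the number of hidden factors or their ranges. Indeed the proof uses H2 only to change one special cause at a time. It therefore survives arbitrary cross restraints *among the hidden factors*.

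The second half shows that, given only the possible values of the measured quantities, no better use can be made of a passed test. When (∗) fails, the same possible values arise from the system just built and from the system with $A=B$, ranges $R_j$, and nothing hidden.

Two residuals that range over half-lines are already enough to violate (∗). Here again the regression condition helps. Say that a set *absorbs both ways* if it absorbs a positive number and a negative number. Periodic sets do; half-lines and the natural numbers do not.

> *Theorem 2b.* Suppose H3 holds and every exogenous factor has a switch. Consider a regression structure none of whose residual ranges absorbs both ways. It is range invariant iff it is correct and no exogenous factor enters two residuals.

*Proof of Theorem 2b.* If no factor enters two residuals, H2 gives range invariance.

Conversely, suppose the structure is range invariant and some factor enters both $\Psi_j$ and $\Psi_l$. By Lemma 4, both ranges are absorbing. The nonzero numbers absorbed by $R_j$ all have one sign $\sigma_j$, and those absorbed by $R_l$ all have one sign $\sigma_l$. Applying Lemma 4 to each factor $u_i$ that enters both residuals, we find that $M_{ji}M_{li}$ always has the sign $\sigma_j\sigma_l$. Hence

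$$\operatorname{Cov}(\Psi_j,\Psi_l)=\sum_i M_{ji}M_{li}\operatorname{Var}(u_i)\ne0,$$

contrary to the regression condition. So no factor enters two residuals, and Lemma 1 gives correctness. Q.E.D.

Unlike Theorem 1b, this result does not tolerate even one exceptional range. Take Cartwright's six-quantity example (2003, Section 3.3), with coefficients 1 and 2:

$$x_1=u_1+u_3,\qquad x_2=u_2+2u_3. \tag{1}$$

Neither measured quantity causes the other. The false structure $x_1=\Psi_1$, $x_2=x_1+\Psi_2$ has residuals

$$\Psi_1=u_1+u_3,\qquad \Psi_2=u_2+u_3-u_1. \tag{2}$$

It is a regression structure whenever the $u_i$ are uncorrelated and $\operatorname{Var}(u_1)=\operatorname{Var}(u_3)$. With $U_1=U_3=\{0,1\}$ and $U_2=\mathbb Z$, every factor has a switch and $S=\{0,1,2\}\times\mathbb Z$.

## 4. Three Limits on Tests of Range Invariance.

*4.1. Ranges That Can Be Shared Unnoticed.* In every counterexample so far an absorbing range has given warning. We might hope that it always does, and that switches were only a convenience of the proof. It does not, and we can say exactly which ranges are responsible.

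For a set $H$ with at least two members, let $\kappa(H)$ be the least number of translates $H+t$, $t\ne0$, needed to cover $H$. Put $\kappa(H)=\infty$ if no finite number suffices. A set with a switch has $\kappa\le2$.

> *Theorem 3a.* Let $m\ge2$. The following are equivalent.
>
> (i) For some system and some range-invariant structure with no absorbing residual range, a factor with range $H$ enters at least $m$ residuals.
>
> (ii) $m<\kappa(H)$.
>
> When (ii) holds, there is an example with $n=m$ and one hidden factor, in which $H$ is the range of the special cause of $x_1$. In it no measured quantity causes another, while the structure says that $x_1$ causes all the rest.

*Proof of Theorem 3a.*

(i) → (ii). If $\kappa(H)\le m$, assign the covering translates to distinct residuals entered by the factor. By Lemma 3, one of those residuals has an absorbing range.

(ii) → (i). Let $G$ be the additive group generated by $H$, and put $V=G\setminus(-H)$. The set $V$ has at least two members. For if $H$ omitted at most one member of the infinite group $G$, its translates by any two distinct nonzero members of $G$ would cover $G$, and we should have $\kappa(H)\le2$.

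Let $u_1$ range over $H$. Let $u_2,\dots,u_m$ and a hidden factor $h$ range over $V$. The laws are

$$x_1=u_1+h,\qquad x_j=u_j-h\quad(j\ge2).$$

The structure is $x_1=\Psi_1$ and $x_j=-x_1+\Psi_j$ for $j\ge2$. Thus

$$\Psi_1=u_1+h,\qquad \Psi_j=u_1+u_j\quad (j\ge2).$$

Every residual lies in $G\setminus\{0\}$. Conversely, take any $r_1,\dots,r_m$ in $G\setminus\{0\}$. By (ii) there is a value $u_1\in H$ outside all the sets $H+r_j$. Then $r_j-u_1\in V$ for every $j$, so these residual values occur together. Hence $S=(G\setminus\{0\})^m$.

Finally, $G\setminus\{0\}$ is not absorbing. A translation by $t\notin G$ leaves $G$, and a translation by a nonzero $t\in G$ sends $-t$ to $0$. Q.E.D.

Together with Lemma 1, this shows that when no residual range is absorbing, "has a switch" in the first half of Theorem 2a can be weakened to "$\kappa\le2$." No further bounded range can be admitted. For when $H$ is bounded, $V$ has a switch, namely any $d\in G$ greater than the diameter of $H$. Every other factor in the example then meets the original requirement.

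The smallest case is $H=\{0,1,3\}$. A nonzero translate of this set contains at most one of its members, so $\kappa(H)=3$. Theorem 2a therefore holds for two-valued special causes, and can fail as soon as one special cause has three values.

*4.2. Structures That Can Be Made to Pass.* The residual ranges in the last example miss being periodic by a single point. Perhaps, then, the test is safe when all ranges are very thin, and so very far from periodic. That hope fails too.

Let $g$ be a function with $g(\rho)\to\infty$ as $\rho\to\infty$. Call a set *$g$-sparse* if, for all sufficiently large $\rho$, it has at most $g(\rho)$ members in $[-\rho,\rho]$. Such a set is closed. An absorbing set contains an infinite arithmetic progression, so if $g(\rho)/\rho\to0$ no $g$-sparse set is absorbing.

A *proper part* of the residual $\Psi_j=\sum_iM_{ji}u_i$ is the sum of some but not all of its nonzero terms. Call a proper part *recoverable* if, as a linear form in $u$, it is a linear combination of the measured quantities. Equivalently, it is a linear combination of the residuals, or again, it vanishes on $\ker M$.

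> *Theorem 3b.* Fix the coefficients $A,C$ of a system and a structure $B$. The following are equivalent.
>
> (i) For some choice of exogenous ranges, the structure is range invariant and no residual range is periodic.
>
> (ii) No proper part of a residual is recoverable.
>
> (iii) For every $g$ tending to infinity there is a choice of exogenous ranges for which the structure is range invariant and all exogenous and residual ranges are $g$-sparse.

*Proof of Theorem 3b.*

(iii) → (i). Take $g(\rho)=\sqrt\rho$.

(i) → (ii). Suppose a proper part $y$ of $\Psi_j$ equals $\sum_lf_l\Psi_l$. A proper part is not a multiple of the whole, so $f_l\ne0$ for some $l\ne j$. Some special cause enters $\Psi_l$, so $R_l$ has two distinct members $a,a'$.

Take any $r\in R_j$. By range invariance there are situations $u,u'$ whose residual vectors have $r$ in place $j$, have $a$ and $a'$ respectively in place $l$, and agree elsewhere. Form a third situation by taking the factors that occur in $y$ from $u'$ and all the others from $u$. In it,

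$$\Psi_j=r+y(u')-y(u)=r+f_l(a'-a).$$

Thus $R_j$ absorbs $f_l(a'-a)$, and by symmetry it absorbs the negative of this number. So it is periodic.

(ii) → (iii). There are finitely many proper parts, and none vanishes identically on $\ker M$. Choose $z\in\ker M$ at which none of them vanishes. Choose also $\rho_1<\rho_2<\cdots$, tending to infinity, such that $g(\rho)\ge(k+2)^N$ whenever $\rho\ge\rho_k$.

We build the ranges in stages. Begin with $U_i=\{0,1\}$ for every $i$. A factor that enters no residual keeps this range, and may be ignored. At each stage the current finite ranges determine finite residual ranges $R_j=\sum_iM_{ji}U_i$. Keep a queue of *targets*, appending each vector of $R_1\times\dots\times R_n$ when it first appears. If the queue ever becomes empty, stop.

At stage $k\ge1$, remove the first target $r$. Since $M$ has rank $n$, there is a $v\in\mathbb R^N$ with $Mv=r$. For a number $t$ still to be chosen, add $v_i+tz_i$ to $U_i$ for each $i$. The target is now attained, since $M(v+tz)=r$.

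> *Claim.* For sufficiently large $t$, every new member of an exogenous or residual range has absolute value greater than $\rho_k$.

Consider first $U_i$. If $z_i\ne0$, the added value tends to infinity in absolute value. If $z_i=0$, let $\Psi_j$ be a residual entered by $u_i$. The term $M_{ji}u_i$ vanishes at $z$, so it is not a proper part, and must be the whole of $\Psi_j$. Then $v_i=r_j/M_{ji}$ was already in $U_i$.

Next consider a value of $\Psi_j$. Each of its terms uses either an old value or the added one. If none uses the added value, the sum is old. If all do, the sum is $r_j$, which is also old. Otherwise the terms that use the added values form a proper part $y$, and the sum is a constant plus $t\,y(z)$, where $y(z)\ne0$. There are only finitely many such expressions, so the Claim follows.

Choose $t$ as in the Claim, and let the final ranges be the unions over all stages. Any vector in the product of the final residual ranges appears at some finite stage. It joins the queue and is eventually attained. So the structure is range invariant.

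After stage $k$, every exogenous or residual range has at most $(k+2)^N$ members. If $\rho_k\le\rho<\rho_{k+1}$, later stages add nothing to $[-\rho,\rho]$. So every range has at most $(k+2)^N\le g(\rho)$ members there. Q.E.D.

With nothing hidden, every proper part is recoverable, and by Lemma 1 condition (ii) holds only for the correct structure. A single hidden factor can change this completely.

> *Corollary.* Fix any $A$ satisfying H1, any structure $B$, and any $g$ tending to infinity. Add one hidden factor, with coefficient vector $C\in\mathbb R^n$. For every $C$ outside a finite union of hyperplanes, there are $g$-sparse exogenous ranges for which $B$ is range invariant, with $g$-sparse residual ranges.

*Proof.* The vector $z=(-C,1)$ lies in $\ker M$. If a proper part of $\Psi_j$ vanishes at $z$, so does the complementary part, and one of the two omits the hidden factor. Hence $\sum_{i\in Q}(M_0)_{ji}C_i=0$ for some nonempty set $Q$ of indices with $(M_0)_{ji}\ne0$. Since $M_0$ does not depend on $C$, each of these finitely many equations defines a hyperplane. Outside them condition (ii) holds. Q.E.D.

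The regression condition is no rescue. In example (1), take $z=(1,2,-1)$, at which no proper part of either residual in (2) vanishes. Taking $v=(0,\,r_2-r_1,\,r_1)$ and integer $t$ at each stage, we obtain arbitrarily sparse sets of integers for which the false structure is range invariant.

Each exogenous range is countable and contains $0$ and $1$. On any such set there is a distribution of variance $1/8$ that gives positive probability to every member. To get one, start with a distribution of finite variance that charges every member, give it a small weight, and put the remaining weight on a Bernoulli distribution with parameter $p$. As $p$ runs from $0$ to $1/2$, the variance runs continuously from near $0$ to near $1/4$. If the $u_i$ are independent with these distributions, the false structure is also a regression structure.

Now form a second system, with laws $x_1=u_1'$ and $x_2=x_1+u'_2$, in which $(u'_1,u'_2)$ has the ranges and the joint distribution of $(\Psi_1,\Psi_2)$. Both systems are recursive, both satisfy H1–H3, and both have sparse integer ranges. They agree on the possible values of the measured quantities and on their entire joint distribution. Yet $x_1$ causes $x_2$ in one and not in the other. So under these assumptions no test based on that information can tell them apart.

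*4.3. Testing Fewer Residuals at a Time.* For independent non-Gaussian factors with nothing hidden, it is enough to check the independence of the residuals in pairs (Comon 1994). Theorems 1a and 1b allow no such saving.

> *Theorem 3c.* Let $n\ge3$, and let $g$ tend to infinity. There is a recursive system with no hidden factors, whose exogenous factors are independent, satisfy H3, and have $g$-sparse ranges, and there is an incorrect regression structure for it, such that any $n-1$ of the residuals take their values in all combinations.

*Proof of Theorem 3c.* Take an orthogonal matrix with no zero entries, for instance $I-(2/n)\mathbf 1\mathbf 1^{\top}$. By Gaussian elimination its rows can be permuted to give an orthogonal matrix $O=LWD$, where $L$ is unit lower triangular, $W$ is unit upper triangular, and $D$ is diagonal and invertible. Put $A=I-L$ and $B=I-W^{-1}$. The structure orders the quantities backwards, and

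$$M=W^{-1}L^{-1}=DO^{\top}.$$

This matrix has no zero entries, so the structure is incorrect. Its residuals are uncorrelated whenever the $u_i$ are uncorrelated and have equal variances.

Build the ranges in stages as before. A target now consists of an index $l$ together with values $r_j\in R_j$ for all $j\ne l$. To meet it, choose $v$ with $(Mv)_j=r_j$ for $j\ne l$, and let $z$ be column $l$ of $O$. Then $(Mz)_j=0$ for $j\ne l$, so adding $v_i+tz_i$ to each $U_i$ attains the target. No coordinate of $z$ is zero. So at stage $k$ all the added values can be made to exceed $\rho_k$ in absolute value, and the final ranges $U_i$ are $g$-sparse. Every target is eventually attained. Finally, give the $u_i$ independent distributions of variance $1/8$, as in Section 4.2. Q.E.D.

## 5. Final Remark.

The absence of cross restraints can often do the work of holding exogenous factors fixed. The table collects the conditions under which range invariance has been shown to imply correctness.

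| | No probabilities | H3 and a regression structure |
|---|---|---|
| Nothing hidden | No exogenous range periodic; more generally, condition (ii) of Theorem 1a | Exogenous ranges closed, and at most one the whole line |
| Hidden factors allowed | Special causes have switches; no residual range periodic, and at most one absorbing | All factors have switches; no residual range absorbs both ways |

Section 4 shows why the second row needs an assumption about the exogenous ranges. No degree of sparseness in what we observe can take its place.

Two restrictions remain. First, I have treated ranges as known, just as Cartwright treats functional relations as known. How well they can be estimated from samples is a separate question. Second, linearity is essential. Let $u_1$ and $u_2$ range over $[0,\infty)$, and let

$$x_1=u_1,\qquad x_2=\max(0,1-x_1)+u_2 .$$

The possible values of $(x_1,x_2)$ are the nonnegative pairs with $x_1+x_2\ge1$. This set is symmetric, so the same equations with cause and effect exchanged are range invariant too, although nothing is hidden and no range is periodic.
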